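# The Implicit Bias of Jacobian Descent with UPGrad Is Undecidable in Separable Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobian descent (JD) can train a model by treating each example's loss as its own objective. When all losses can be driven to zero, Pareto optimality does not say which model is learned. We study this question for the UPGrad aggregator, in linear logistic regression on separable data, with zero initialization and a constant step size. Full-batch JD plays a game between the examples, and if its direction converges, the limit comes from a Nash equilibrium. We prove that every rational matrix game can be simulated in this way, up to bounded errors. As a consequence, there is a fixed set of points with margin at least $1/4$ for which the eventual label of a fixed test point is undecidable, given how often each training point is repeated. The same holds for averaged PCGrad and, with arbitrarily high probability, for each batch size $b\ge2$ under sampling with replacement. We also construct distributions of constant margin and growing dimension on which, with high probability over $m$ samples, every nonzero full-batch iterate has test error $\Omega(1/\log m)$. The maximum-margin classifier achieves $O(1/m)$ in expectation. Projecting the mean gradient, rather than each gradient, recovers that classifier in the full-batch case.

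| Gradient descent on the mean loss | Jacobian descent with UPGrad |
|---|---|
| $\theta\gets\theta+\frac\eta m\sum_i c(z_i^\top\theta)\,z_i$ | $\theta\gets\theta+\frac\eta m\sum_i c(z_i^\top\theta)\,\pi(z_i)$ |

## 1 Introduction

Quinton and Rey (2024) proposed *instance-wise risk minimization*, in which the vector of training losses replaces their mean. They minimize it by Jacobian descent with UPGrad, which projects each gradient onto the cone of directions conflicting with no gradient and averages the results. Their experiments show faster training and, on several datasets, better test accuracy. Their theory concerns convergence to the Pareto front.

For a model that can fit its training set, the Pareto front is uninformative. All losses can approach zero together, along many classifiers that disagree on new data. Test accuracy then depends on which classifier the algorithm selects, which is called its *implicit bias*.

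The reference case is logistic regression on separable data. There, gradient descent with a small step size converges in direction to the maximum-margin classifier (Soudry et al., 2018). Repeating or reweighting examples leaves this limit unchanged. This case therefore also tests whether gradient aggregation does anything that a tuned scalarization cannot, a question raised by Kurin et al. (2022) and Xin et al. (2022).

One might expect UPGrad to maximize some other margin. We show that no computable rule describes what it learns on all separable datasets.

**Contributions.** All results concern linear models, the logistic loss, separable data and zero initialization. (1) We identify the limit direction of full-batch UPGrad, when it exists, with a Nash equilibrium, and show that its worst-case margin has order exactly $1/m$ on data of constant margin. (2) We simulate every rational matrix game, up to bounded errors, with full batches or with batches of any size $b\ge2$ drawn with replacement. (3) We deduce that predictions can oscillate forever, and that predictions which stabilize can be undecidable. (4) We prove an exponential gap in dimension-free sample complexity between full-batch UPGrad and gradient descent, and show that the stochastic variant can diverge for large batch sizes. (5) We show that full-batch DualProj avoids conflict and still maximizes the margin.

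## 2 Framework and theoretical results

Inequalities between vectors are coordinate-wise, $\|\cdot\|$ is the Euclidean norm, $e_j$ is a standard basis vector, and $[m]=\{1,\dots,m\}$. Two vectors *conflict* if their inner product is negative.

### 2.1 Jacobian descent on separable data

An *example* is an input multiplied by its label $\pm1$. A training set is a list $z_1,\dots,z_m$ in the unit ball of $\mathbb R^n$, possibly with repetitions. Its *margin* is
$$\gamma=\max_{\|\theta\|=1}\min_i z_i^\top\theta .$$
We assume $\gamma>0$ and write $\theta^*$ for the unique maximizer. The objectives are $\ell(z_i^\top\theta)$, where
$$\ell(u)=\log(1+e^{-u}),\qquad c(u)=-\ell'(u)=\frac1{1+e^u}.$$

Each gradient is a negative multiple of its example, so the cone of non-conflicting updates does not depend on $\theta$. Let $\pi$ be the projection onto this cone, $\{d: z_i^\top d\ge0\text{ for all }i\}$. JD with UPGrad and step size $\eta>0$ is
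$$\theta_0=0,\qquad \theta_{t+1}=\theta_t+\frac\eta m\sum_{i\in[m]}c(z_i^\top\theta_t)\,\pi(z_i).\tag{1}$$

*Stochastic sub-Jacobian descent* (SSJD) applies the same rule to a fresh batch $B$ at each step, using the projection $\pi_B$ defined by that batch. Here a batch consists of $b$ uniform draws with replacement. We write $\bar\theta_t=\theta_t/\|\theta_t\|$.

### 2.2 A game between examples

Let $M_{ji}=z_j^\top\pi(z_i)$. Update (1) is a multiplicative-weights dynamic with cost matrix $M$: each example is a strategy, its margin is its accumulated cost, and strategies with low cost receive high weight. A probability vector $p$ is a *symmetric Nash equilibrium* of $M$ if it is supported on the smallest coordinates of $Mp$.

**Theorem 1.** *For every separable training set and every $\eta>0$, the iterates (1) satisfy the following.*

*(a) Every loss is non-increasing and is at most $2m/(\eta\gamma^2t)$ at step $t\ge1$.*

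*(b) If $\bar\theta_t$ converges, its limit is a positive multiple of $\sum_ip_i\pi(z_i)$ for a symmetric Nash equilibrium $p$ of $M$.*

*(c) $\liminf_t\min_iz_i^\top\bar\theta_t\ge\gamma/m$.*

*Moreover, for every even $m$, some training set with $\gamma\ge1/14$ satisfies $\min_iz_i^\top\bar\theta_t\le1/m$ for all $t\ge1$.*

*Proof.* See Appendix A.2.

For gradient descent, the corresponding matrix is the Gramian of the examples. Its equilibria minimize a convex quadratic, which is the dual of the maximum-margin problem. Projection makes $M$ asymmetric, and no such potential need exist.

### 2.3 Universality

**Definition 1 (Play).** Let $A\in\mathbb R^{k\times k}$, let $\mu$ be a positive probability vector, and set
$$P_j(\beta)=\frac{\mu_je^{-(A\beta)_j}}{\sum_l\mu_le^{-(A\beta)_l}}.$$
A Lipschitz curve $\beta:[0,\infty)\to\mathbb R^k$ with $\beta(0)=0$ is a *$C$-play* of $(A,\mu)$ if, for almost every $s$, the derivative $\dot\beta(s)$ is a probability vector with $C^{-1}\le\dot\beta_j(s)/P_j(\beta(s))\le C$ for all $j$.

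For $C=1$, the vector $\dot\beta$ follows the replicator dynamics started at $\mu$. A larger $C$ allows errors in the accumulated costs that stay bounded for all time.

**Theorem 2.** *Consider JD, or SSJD with a fixed $b\ge2$, with UPGrad. For every $A\in\mathbb Q^{k\times k}$, there are $8k$ rational points in the unit ball of $\mathbb R^{4k+2}$, with margin at least $1/4$, and a linear map $\Lambda$ with the following property.*

*For every $\eta>0$ and $\delta\in(0,1)$, there is a constant $C$ such that, from any positive rational probability vector $\mu$, one can compute multiplicities of the points for which the following holds with probability at least $1-\delta$ (surely for JD). There are a $C$-play $\beta$ of $(A,\mu)$ and times $0=s_0<s_1<\cdots$ tending to infinity such that, for all $t$,*
$$s_{t+1}-s_t\le C,\qquad\|\Lambda\theta_t-A\beta(s_t)\|\le C,\qquad\|\theta_t\|\le C(1+s_t).$$

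*Proof sketch.* Each strategy is represented by four examples, each conflicting with a single partner. The partners soon have such large margins that their own gradients are negligible. Their constraints remain, because the cone ignores gradient norms. They thus deflect the other gradients forever, in directions that we can choose. Appendix A.3 gives the details.

### 2.4 Undecidability of the learned classifier

**Theorem 3.** *Consider JD, or SSJD with a fixed $b\ge2$, with UPGrad. There are a finite set of rational points in a unit ball, with margin at least $1/4$, and two test points $x_{\rm osc}$ and $x_{\rm halt}$ with the following property. For every $\eta>0$ and $\delta\in(0,1)$, there is a computable map from Turing machines to multiplicities of the points such that, with probability at least $1-\delta$ (surely for JD):*

*(a) $\liminf_t x_{\rm osc}^\top\bar\theta_t<0<\limsup_t x_{\rm osc}^\top\bar\theta_t$;*

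*(b) $\liminf_t x_{\rm halt}^\top\bar\theta_t>0$ if the machine halts, and $\limsup_t x_{\rm halt}^\top\bar\theta_t<0$ otherwise.*

*Proof sketch.* A game whose strategies are sign vectors simulates a piecewise constant vector field, blurred near its discontinuities. We use a field that runs a clock and a two-counter machine. The blur adds a bounded error per machine step. The encoding grows geometrically, so the relative errors are summable. Appendix A.4 gives the details.

By (a), the classifier has no limit direction. By (b), its prediction at $x_{\rm halt}$ does stabilize, but no algorithm can compute the final label from the multiplicities. For JD, this happens while every training loss decreases monotonically to zero. For gradient descent, all these training sets have the same limit direction.

On these points, PCGrad (Yu et al., 2020) divided by the number of rows equals UPGrad (Lemma 2). Theorems 2 and 3 therefore hold for this averaged PCGrad as well.

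### 2.5 Generalization

The *test error* of $\theta$ under a distribution of examples is the probability that $z^\top\theta\le0$. If the support lies in the unit ball and has margin $\gamma$, the maximum-margin classifier of $m$ samples has expected test error at most $1/(\gamma^2(m+1))$, in any dimension (Vapnik, 1998, Chapter 10). UPGrad has no comparable guarantee.

**Theorem 4.** *For every sufficiently large $m$, there is a finitely supported distribution $\mathcal D_m$, in a unit ball of dimension at most $m$ and with margin at least $1/14$, such that the following holds for every $\eta>0$.*

*(a) With probability at least $1-1/m$ over $m$ independent samples, every iterate $\theta_t$ of (1) with $t\ge1$ has test error at least $1/(50\log m)$.*

*(b) On a training set with frequencies $\mathcal D_m$, SSJD with UPGrad and batch size $b=m$ almost surely drives the mean training loss to infinity.*

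*Proof.* See Appendix A.5.

At constant margin, a dimension-free guarantee of test error $\epsilon$ thus requires $e^{\Omega(1/\epsilon)}$ samples for full-batch UPGrad, against $O(1/\epsilon)$ for the limit of gradient descent. The proof of (a) only uses that $\theta_t$ is a positive combination of the vectors $\pi(z_i)$. Early stopping, step-size schedules and preference weights therefore do not help.

### 2.6 Projecting the mean

The DualProj aggregator (Lopez-Paz and Ranzato, 2017; Quinton and Rey, 2024) exchanges the projection and the average:
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\,\pi\Big(\frac1m\sum_{i\in[m]}c(z_i^\top\theta_t)z_i\Big).\tag{2}$$

**Proposition 1.** *For every separable training set and every $\eta>0$, each loss is non-increasing along (2), and $\bar\theta_t\to\theta^*$.*

*Proof.* See Appendix A.6.

Avoiding conflict is thus compatible with the usual implicit bias. The phenomena above come from projecting the gradients separately.

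## 3 Existing results

Soudry et al. (2018) established the maximum-margin bias of gradient descent, and Ji and Telgarsky (2021) analyzed it through the dynamics of the example weights. Theorem 1 adopts that dual viewpoint. Gunasekar et al. (2018) treated steepest descent in general norms, and Proposition 1 adapts their argument. Recent works cover mini-batch steepest descent (Li et al., 2026) and Adam (Fan and Szepesvári, 2026). Rudin et al. (2004) showed that AdaBoost's weights can cycle and miss the maximum margin. In other settings, Dauber et al. (2020) and Vardi and Shamir (2021) ruled out descriptions of implicit bias by explicit regularizers.

For gradient aggregation, Hu et al. (2026) give general rates to Pareto stationarity, and Boudou et al. (2026) show that non-affine rules fail to preserve monotonicity. We know of no earlier analysis of the classifier selected by UPGrad. Table 1 summarizes the comparison.

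Andrade et al. (2023) proved that the exact, continuous-time replicator dynamics are Turing complete. We need a simulation that survives discretization, sampling noise and persistent distortion of the weights, so we give a separate construction. It uses counter machines (Minsky, 1967), piecewise constant vector fields (Asarin et al., 1995) and the two-phase clock of Branicky (1995). Chatziafratis et al. (2019) encoded polynomial-space computations in online gradient descent through a designed sequence of examples. In Theorem 3, the examples are unordered and the computation is unbounded.

**Table 1.** Full-batch guarantees on separable logistic regression. The first row assumes a small step size.

| Aggregator | Every loss monotone | Direction always converges | Worst-case asymptotic margin | Expected test error $O(1/(\gamma^2m))$ in the limit |
|---|---|---|---|---|
| Mean | ✗ | ✓ | $\gamma$ | ✓ |
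| DualProj | ✓ | ✓ | $\gamma$ | ✓ |
| UPGrad | ✓ | ✗ | at least $\gamma/m$, tight in $m$ | ✗ |

## 4 Conclusion

On separable logistic regression, UPGrad replaces margin maximization by a game between examples. These games can simulate arbitrary computations, so the learned classifier has no general computable description. UPGrad can also need exponentially more samples than gradient descent. Guarantees on the training objectives detect neither effect.

**Limitations and future directions.** Our constructions are worst cases and do not contradict the experiments or the convergence theorem of Quinton and Rey (2024). Theorem 3 uses very large multiplicities and running times. We do not know whether the rate in Theorem 4(a) is tight, and we have not treated sampling without replacement. It remains to identify natural data distributions whose game has a stable equilibrium that generalizes well.

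## A Proofs

Dividing all examples by $r$ and multiplying $\eta$ by $r^2$ multiplies every iterate by $r$. Since all statements hold for every $\eta$, we work with unnormalized examples in the constructions.

### A.1 Preliminary results

**Lemma 1.** *We have $d=\pi(v)$ if and only if $d$ conflicts with no example and $d-v$ is a non-negative combination of examples orthogonal to $d$. In particular,*
$$v^\top\pi(v)=\|\pi(v)\|^2,\qquad\|\pi(v)\|\le\|v\|,\qquad\theta^{*\top}\pi(v)\ge\theta^{*\top}v.$$

*Proof.* These are the KKT conditions of a convex program with linear constraints. The consequences follow from $(d-v)^\top d=0$ and $\theta^{*\top}z_i>0$. ∎

**Lemma 2.** *Suppose each point conflicts with at most one other distinct point, its partner. If a batch $B$ contains $z$ and its partner $y$, then $\pi_B(z)=z-\frac{z^\top y}{\|y\|^2}y$. If $B$ contains no partner of $z$, then $\pi_B(z)=z$. PCGrad produces the same vectors.*

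*Proof.* The second case is immediate. In the first, the stated vector $d$ satisfies $y^\top d=0$ and $z^\top d=\|d\|^2$. It is a positive combination of $z$ and $y$, so it conflicts with no other point, and Lemma 1 applies.

PCGrad visits the rows in some order and projects its current vector onto the orthogonal complement of each row that conflicts with it. It leaves $z$ unchanged until the first copy of $y$, replaces it by $d$, and meets no further conflict. ∎

**Lemma 3.** *In $\mathbb R^2\times\mathbb R^N$, let $z_j=(1,0,e_j)$ and $y_j=(-3,1,-e_j)$. After division by $\sqrt{11}$, these points lie in the unit ball and have margin at least $1/14$. Suppose a training set consists of all the $y_j$ and of the $z_j$ with $j\in S$, with any positive multiplicities. Write $q=|S|$ and $e_S=\sum_{j\in S}e_j$. Then*
$$\begin{aligned}
\pi(z_i)&=\tfrac1{2q+9}\big(-1,\ q+3,\ e_S+(q+5)e_i\big)&&(i\in S),\\
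\pi(y_i)&=\tfrac1{q+1}\big(-2,\ q+1,\ 2e_S\big)&&(i\in S),\\
\pi(y_i)&=\tfrac1{q+1}\big(-3,\ q+1,\ 3e_S-(q+1)e_i\big)&&(i\notin S).
\end{aligned}$$
*Each of these vectors conflicts with every $z_j$ such that $j\notin S$.*

*Proof.* The vector $(1,4,0)$ has inner product $1$ with every point, and $\sqrt{17\cdot11}<14$. The three stated vectors equal, respectively,
$$z_i+\frac{(q+3)y_i+\sum_{j\in S\setminus\{i\}}z_j}{2q+9},\qquad y_i+z_i+\frac{2\sum_{j\in S}z_j}{q+1},\qquad y_i+\frac{3\sum_{j\in S}z_j}{q+1}.$$
The first is orthogonal to $y_i$ and to every $z_j$ with $j\in S\setminus\{i\}$. Its inner product is $\frac{q+5}{2q+9}$ with $z_i$, and at least that with the other $y_j$. The last two are orthogonal to every $z_j$ with $j\in S$ and have positive inner product with every $y_j$. Lemma 1 now identifies the projections.

Each vector has a negative first coordinate and a non-positive coordinate along $e_j$ for $j\notin S$, which gives the last claim. ∎

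We also fix notation for the stochastic arguments. Let $p_i$ be the frequency of the distinct point $z_i$, and let $c_i(t)=c(z_i^\top\theta_t)$. For SSJD, let $a_i$ be the expectation of $\pi_B(z_i)$ given that the first draw is $z_i$. For JD, let $a_i=\pi(z_i)$. Writing $\mathbb E_t$ for expectation given the past, exchangeability and Jensen's inequality give
$$\mathbb E_t[\theta_{t+1}-\theta_t]=\eta\sum_ip_ic_i(t)a_i,\qquad\mathbb E_t\|\theta_{t+1}-\theta_t\|^2\le\eta^2\sum_ip_ic_i(t)^2\|z_i\|^2.\tag{3}$$
Set
$$\alpha_i(t)=\eta\sum_{t'<t}p_ic_i(t'),\qquad\tau_t=\sum_i\alpha_i(t),\qquad h_t=\tau_{t+1}-\tau_t\in(0,\eta].$$
Since $1+\tau_{t+1}\le(1+\eta)(1+\tau_t)$,
$$\sum_t\frac{h_t}{(1+\tau_t)^2}\le(1+\eta)\sum_t\Big(\frac1{1+\tau_t}-\frac1{1+\tau_{t+1}}\Big)\le1+\eta.\tag{4}$$

### A.2 Theorem 1

Here we list repeated examples separately, so $p_i=1/m$. Then $\theta_t=\sum_i\alpha_i(t)a_i$, and the vector of margins is $u(t)=M\alpha(t)$. By Lemma 1, $M$ has non-negative entries and $\gamma^2\le M_{ii}=\|a_i\|^2\le1$.

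**(a)** The margins are non-negative and non-decreasing. Since $c(u)\ge e^{-u}/2$ for $u\ge0$,
$$e^{u_i(t+1)}\ge e^{u_i(t)}\Big(1+\frac{\eta\gamma^2}mc(u_i(t))\Big)\ge e^{u_i(t)}+\frac{\eta\gamma^2}{2m}.$$
Together with $\ell(u)\le e^{-u}$, this proves (a). It also gives
$$u_i(t)\ge\log t-O(1).\tag{5}$$

**(c)** Let $w_t=M_{ii}\alpha_i(t)\le u_i(t)$. Then $w_{t+1}-w_t\le\eta e^{-w_t}$, so convexity of the exponential gives $e^{w_{t+1}}\le e^{w_t}+e^\eta-1$. Hence $w_t\le\log t+O(1)$, and
$$\|\theta_t\|\le\sum_i\alpha_i(t)\|a_i\|\le\frac m\gamma\big(\log t+O(1)\big).$$
Dividing (5) by this bound proves (c).

**(b)** Let $\bar\theta$ be the limit. Its smallest margin is positive by (c). If $z_i^\top\bar\theta$ exceeds that smallest margin, then (5) gives $u_i(t)\ge(1+\epsilon)\log t-O(1)$ for some $\epsilon>0$. In that case $\alpha_i(t)$ is bounded.

On the other hand, (5) forces $\tau_t\to\infty$. Any limit point $p$ of $\alpha(t)/\tau_t$ is therefore supported on the examples of smallest margin under $\bar\theta$. The vector $\sum_ip_ia_i$ is nonzero by Lemma 1, so it is a positive multiple of $\bar\theta$. Its margins are the coordinates of $Mp$, and thus $p$ is a symmetric Nash equilibrium.

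**Sharpness.** Apply Lemma 3 with $S=[N]$ and $m=2N$. For each projected example $a$, the sum $\sum_jz_j^\top a$ is at most $\frac{N+5}{N+3}\le\frac32$ times the second coordinate of $a$. This inequality passes to positive combinations, so $\min_jz_j^\top\bar\theta_t\le3/m$. Division by $\sqrt{11}$ gives the claim. ∎

### A.3 Theorem 2

**The points.** Let $o=(1,1)$, and let $\omega_1,\dots,\omega_4$ be the vectors of $\{\pm1\}^3$ whose coordinates have product $1$. They sum to zero, have squared norm $3$, and have pairwise inner products $-1$. Let $\omega_{jr}\in\mathbb R^{3k}$ be $\omega_r$ placed in block $j$.

Set $q=1$ for JD and $q=1-(1-\frac1{8k})^{b-1}$ for SSJD. For a small rational $\varepsilon>0$, $j\in[k]$ and $r\in[4]$, define
$$Q_j=\frac{Ae_j-e_j}q,\qquad\kappa_j=5+\frac{\varepsilon^2}3(e_j+Q_j)^\top Q_j,$$
$$z_{jr}=(5o,\ \kappa_j\omega_{jr},\ \varepsilon e_j),\qquad y_{jr}=(o,\ -\omega_{jr},\ \varepsilon Q_j).$$
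The examples are the *players* $z_{jr}$, with frequency $\mu_j/8$, and the *helpers* $10y_{jr}$, with frequency $1/(8k)$. Clearing denominators gives the multiplicities.

The choice of $\kappa_j$ ensures $z_{jr}^\top y_{jr}=-\|y_{jr}\|^2$. At $\varepsilon=0$, every other inner product between two of the vectors $z_{jr},y_{jr}$ is one of $1,2,10,15,25,50$. For small $\varepsilon$, Lemma 2 therefore applies. Also, all examples have norm at most $25$ and inner product at least $5\sqrt2$ with $(o/\sqrt2,0,0)$. After division by $25$, the margin exceeds $1/4$.

By Lemma 2, the vectors $a_i$ in (3) are
$$\begin{aligned}
\text{players:}\quad&z_{jr}+qy_{jr}=\big((5+q)o,\ (\kappa_j-q)\omega_{jr},\ \varepsilon Ae_j\big),\\
\text{helpers:}\quad&10(y_{jr}+\nu_jz_{jr})=10\big((1+5\nu_j)o,\ -(1-\nu_j\kappa_j)\omega_{jr},\ \varepsilon(Q_j+\nu_je_j)\big).
\end{aligned}\tag{6}$$
Here $\nu_j$ is independent of $r$ and lies in $[0,\|y_{jr}\|^2/\|z_{jr}\|^2]$. The right endpoint tends to $1/25$ as $\varepsilon\to0$.

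Let $\hat a_i$ be $a_i$ with its middle block set to zero. Fix $\varepsilon$ so small that $\kappa_j>q$, $\nu_j\kappa_j<1$, and
$$z^\top\hat a_i\ge1,\qquad(z'-z)^\top\hat a_i\ge1\tag{7}$$
for every $i$, every player $z$ and every helper $z'$. This can be done independently of $\mu$, because both products in (7) are at least $50$ at $\varepsilon=0$. All constants below are also independent of $\mu$.

**Bounding the fluctuations.** Let $W_t$ be the middle block of $\theta_t$, viewed as a vector of the whole space. By (3),
$$\theta_t=\sum_i\alpha_i(t)\hat a_i+W_t+\Xi_t,\tag{8}$$
where $\Xi_t$ is a martingale supported on the outer blocks. Put $Y_t=\|W_t\|^2+\|\Xi_t\|^2$.

For fixed $j$, the numbers $w_r=\omega_{jr}^\top W_t$ sum to zero. The weight $c(z_{jr}^\top\theta_t)$ is a decreasing function of $w_r$, and the corresponding helper's weight is an increasing one. Hence
$$\sum_rc(z_{jr}^\top\theta_t)\,w_r\le0\le\sum_rc(10y_{jr}^\top\theta_t)\,w_r.$$
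With the signs in (6), this gives $W_t^\top\mathbb E_t[W_{t+1}-W_t]\le0$. By (3),
$$\mathbb E_tY_{t+1}\le Y_t+625\,\eta\,h_t\max_ic_i(t).$$

By (7) and (8), every margin is at least $\tau_t-25\sqrt{Y_t}$. If $50\sqrt{Y_t}\le\tau_t$, then $c_i(t)\le e^{-\tau_t/2}$. Otherwise, $c_i(t)\le1\le2501(1+Y_t)/(1+\tau_t)^2$. So, for an absolute constant $C_0$,
$$\mathbb E_t[1+Y_{t+1}]\le(1+Y_t)\Big(1+\frac{C_0\eta h_t}{(1+\tau_t)^2}\Big).$$
Dividing $1+Y_t$ by the product of the preceding factors gives a non-negative supermartingale starting at $1$. By (4) and Ville's inequality, with probability at least $1-\delta$,
$$\sup_tY_t\le\delta^{-1}e^{C_0\eta(1+\eta)}.$$
We work on this event from now on. For JD, which is deterministic, it holds surely.

**Extracting the play.** The margins are bounded below, so each $c_i(t)$ is within a constant factor of $e^{-z_i^\top\theta_t}$. By (7), every helper's margin exceeds every player's by at least $\tau_t-O(1)$. Both classes have total frequency $1/2$, so the helpers contribute $O(e^{-\tau_t})h_t$ to $h_t$. By (4), their accumulated weights $\alpha_i(t)$ are $O(1)$.

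Equation (8) gives $\|\theta_t\|=O(1+\tau_t)$. If $\tau_t$ were bounded, the margins would be bounded and $h_t$ would be bounded away from zero, a contradiction. Thus $\tau_t\to\infty$.

Write $\alpha_{jr}$ for the accumulated weight of the player $z_{jr}$, and define
$$s_t=\varepsilon^2\sum_{j,r}\alpha_{jr}(t)=\varepsilon^2\tau_t+O(1),\qquad\beta_j(s_t)=\varepsilon^2\sum_r\alpha_{jr}(t).$$
Interpolate $\beta$ linearly, so that $\dot\beta$ is a probability vector. Let $\Lambda\theta$ be $\varepsilon$ times the last block of $\theta$. By (6) and (8), $\Lambda\theta_t=A\beta(s_t)+O(1)$. Consequently,
$$z_{jr}^\top\theta_t=(5o,0,0)^\top\theta_t+(A\beta(s_t))_j+O(1).$$
The first term does not depend on $j$ or $r$. On $(s_t,s_{t+1})$, the derivative $\dot\beta_j$ is therefore within a constant factor of $P_j(\beta(s_t))$. Since $s_{t+1}-s_t\le\varepsilon^2\eta$, it is also within a constant factor of $P_j(\beta(s))$. Hence $\beta$ is a $C$-play with the required properties. ∎

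### A.4 Theorem 3

**Lemma 4.** *Let $g_1,\dots,g_L$ be linear forms on $\mathbb R^d$, and let $V_\sigma\in\mathbb R^d$ for $\sigma\in\{\pm1\}^L$. Define*
$$A_{\sigma\sigma'}=-\tfrac12\sum_l\sigma_l\,g_l(V_{\sigma'}).$$
*Given $x^0\in\mathbb R^d$, let $\mu$ be a probability vector within a factor $2$ of the one proportional to $\exp(\frac12\sum_l\sigma_lg_l(x^0))$. For a $C$-play $\beta$ of $(A,\mu)$, put $x(s)=x^0+\sum_\sigma\beta_\sigma(s)V_\sigma$. If $\sigma$ is drawn from $\dot\beta(s)$, then for almost every $s$,*
$$\dot x=\mathbb E\,V_\sigma,\qquad\mathbb P\big[\sigma_l\,g_l(x)<0\big]\le4Ce^{-|g_l(x)|}.\tag{9}$$
*Moreover, $g_l(x(s))-g_l(x^0)$ is the difference of two fixed coordinates of $A\beta(s)$.*

*Proof.* We have $-(A\beta)_\sigma=\frac12\sum_l\sigma_lg_l(x-x^0)$. Comparing two sign vectors that differ only at $l$ proves the last claim. The same identity shows that $P(\beta)$ is within a factor $4$ of the product measure proportional to $\exp(\frac12\sum_l\sigma_lg_l(x))$. Under that measure, the event in (9) has probability at most $e^{-|g_l(x)|}$. ∎

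We call $\sigma_l$ the *reading* of $g_l$, and say that $g_l$ is *misread* when $\sigma_lg_l(x)<0$.

**The machine.** A two-counter machine has finitely many states and two non-negative integer counters. At each step it tests which counters are zero, changes state, and changes each counter by at most one. There are a fixed such machine and a computable map from Turing machines to integers $w$ such that it halts from counters $(w,0)$ exactly when the Turing machine halts (Minsky, 1967). Number its states $1,\dots,J$, and make the halting state absorbing.

At scale $S$, encode state $j$ and counters $(n_1,n_2)$ by
$$\xi=S\,(1,\ j,\ 2^{-n_1},\ 2^{-n_2},\ \pm1)\in\mathbb R^5,$$
where the last sign is positive exactly in the halting state. The state and the zero tests are determined by the signs of the *test forms*
$$\xi_2-(i+\tfrac12)\xi_1\quad(1\le i<J),\qquad\xi_3-\tfrac34\xi_1,\qquad\xi_4-\tfrac34\xi_1.$$
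On a code, each has absolute value at least $S/4$. A step to state $j'$ with counter changes $\Delta_1,\Delta_2$ is performed by the linear *branch*
$$\Phi\xi=81\,(\xi_1,\ j'\xi_1,\ 2^{-\Delta_1}\xi_3,\ 2^{-\Delta_2}\xi_4,\ \pm\xi_1),$$
which also multiplies the scale by $81$. There are finitely many branches.

**The vector field.** Write $x=(x_1,x_2,\xi,\zeta)\in\mathbb R^{12}$, where $(x_1,x_2)$ is a clock and $\zeta\in\mathbb R^5$ is a buffer. The forms $g_l$ are $g_1=x_1$, $g_2=x_2$, $\xi_5$, the test forms, the coordinates of $\xi-\zeta$, and the coordinates of $\zeta-\Phi\xi$ for every branch. With $K=100J$, define $V_\sigma$ as follows.

- The clock has velocity $(\frac12\sigma_1-\sigma_2,\ \sigma_1+\frac12\sigma_2)$.
- If $\sigma_2=1$, then $\xi$ is frozen. The readings of the test forms select a branch $\Phi$, chosen arbitrarily if they are inconsistent. The velocity of $\zeta_i$ is $-K$ times the reading of $(\zeta-\Phi\xi)_i$.
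- If $\sigma_2=-1$, then $\zeta$ is frozen. The velocity of $\xi_i$ is $-K$ times the reading of $(\xi-\zeta)_i$.

Lemma 4 turns this field into a fixed rational matrix $A$, and Theorem 2 provides the points. Fix $\eta$ and $\delta$, and hence $C$.

For a large integer $R$, set $S_n=81^n2^wR$. Let $x^0$ have clock $(S_0,0)$, with $\xi$ and $\zeta$ both equal to the initial code at scale $S_0$. A rational $\mu$ as in Lemma 4 is computable from $w$, and so are the multiplicities.

We work on the event of Theorem 2. Because $C$ does not depend on $\mu$, the constants in the next three steps do not depend on $w$ or $R$. Choose $D$ such that a form of absolute value at least $D$ is misread with probability at most $1/20$.

**The clock.** Suppose the clock is at $(r,0)$ at time $0$, with $r$ large. Both of its coordinates have speed at most $3/2$. By (9), $\dot x_2\ge2/5$ whenever $x_1\ge D$, and $\dot x_1\le-2/5$ whenever $x_2\ge D$.

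Thus $x_2$ reaches $D$ within time $5D/2$, and from then on $x_1$ decreases. When $x_1$ reaches $D$, we have $x_2\ge(r-D)/4$. So $x_2$ stays above $D$ for a further time $5D/2$, during which $x_1$ reaches zero. Call that time $T$. On $(0,T)$, both coordinates are positive, and
$$x_2(s)\ge\tfrac25s-O(1),\qquad x_1(s)\ge\tfrac25(T-s)-O(1).$$
By (9), the probability of misreading either coordinate has integral $O(1)$ over $[0,T]$. Hence the clock ends at $(r,0)+T(-\frac12,\frac32)+O(1)$. This gives $T=2r+O(1)$ and the endpoint $(0,3r+O(1))$.

The field is equivariant under quarter turns, so the argument repeats. After $i$ quarter turns, the radius is $3^i(S_0+O(1))$. Number the full turns from $0$. For large $R$, turn $n$ consists of a half with $x_2>0$ followed by a half with $x_2<0$. Each half lasts between $7S_n$ and $73S_n$, and the probability of misreading $x_2$ has integral $O(1)$ on it.

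**One step of the machine.** We first record a tracking estimate. Suppose a form $g_l$ satisfies $\frac d{ds}g_l(x)=-K\,\mathbb E\sigma_l+\rho(s)$ on an interval starting at $0$, with $\int|\rho|=O(1)$. Then
$$|g_l(x(s))|\le\max\{D,\ |g_l(x(0))|-Ks/2\}+O(1).\tag{10}$$
Indeed, wherever $|g_l(x)|>D$, its derivative is at most $-K/2+|\rho|$. Integrate from the last time at which $|g_l(x)|\le D$, or from $0$ if there is none.

Assume that at the start of turn $n$, we have $\zeta=\xi+O(1)$, and $\xi$ equals the code of the $n$th configuration at scale $S_n$ with coordinate-wise relative error at most $1/(100J)$.

During the first half, $\xi$ moves only when $x_2$ is misread, so it moves by $O(1)$. All test forms keep their correct signs and have absolute value at least $S_n/5$. Their misreading probabilities have integral $O(S_ne^{-S_n/5})=O(1)$. Therefore (10) applies to each coordinate of $\zeta-\Phi\xi$, where $\Phi$ is the correct branch. These coordinates start below $100JS_n$ in absolute value, and $7S_nK/2=350JS_n$. They are thus $O(1)$ at the end of this half.

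During the second half, $\zeta$ moves by $O(1)$, and the same estimate applies to $\xi-\zeta$. Denoting values at the start of turn $n$ by a superscript,
$$\xi^{n+1}=\Phi\xi^n+O(1),\qquad\zeta^{n+1}=\xi^{n+1}+O(1).\tag{11}$$
The constants in (11) come from (10) and the misreading integrals, so they do not depend on $n$.

**Accumulation of errors.** After $n$ steps, each counter is at most $w+n$. Every coordinate of the exact code therefore has absolute value at least $2^{-w-n}S_n\ge40^nR$.

Each branch multiplies coordinates $1$, $3$ and $4$ by constants. By (11), their relative errors increase by $O(40^{-n}/R)$ in turn $n$. Coordinates $2$ and $5$ inherit the relative error of coordinate $1$, up to a term of the same size. All relative errors thus remain $O(1/R)$. Fixing $R$ large enough, independently of $w$, closes the induction.

**The test points.** By Lemma 4 and Theorem 2, there are fixed vectors $x_{\rm osc}$ and $x_{\rm halt}$ such that
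$$x_{\rm osc}^\top\theta_t-x_1(s_t)\qquad\text{and}\qquad x_{\rm halt}^\top\theta_t-\xi_5(s_t)$$
are bounded in $t$. During turn $n$, we have $s_t=O(S_n)$, and so $\|\theta_t\|=O(S_n)$.

In that turn, $x_1$ takes values above $S_n/2$ and below $-S_n/2$. The increments of $s_t$ and the speed of $x$ are bounded, so (a) follows.

For large $n$, the last sign of the code is constant, and it is positive exactly when the machine halts. In the first half of turn $n$, $\xi_5$ moves by $O(1)$. In the second half, $\zeta_5$ has the same sign and a larger absolute value, and by (10) the distance from $\xi_5$ to $\zeta_5$ never exceeds its initial value by more than $O(1)$. Hence $\xi_5$ keeps its sign and satisfies $|\xi_5|\ge S_n/2$ throughout the turn. This proves (b). ∎

### A.5 Theorem 4

Take the points of Lemma 3 with $N=\lfloor m/(8\log m)\rfloor$. Under $\mathcal D_m$, each $z_j$ has probability $1/(4m)$. The $y_j$ share the remaining mass equally, so each has probability at least $1/(2N)$.

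Call a list of $m$ examples *good* if it contains every $y_j$ and at most $N/3$ of the $z_j$. Condition on any value of the first draw. Some $y_j$ is missing with probability at most $Ne^{-(m-1)/(2N)}=O(m^{-3})$. The number of other draws that fall among the $z_j$ is binomial with mean at most $N/4$, so it exceeds $N/3-1$ with probability $e^{-\Omega(N)}$. The list is therefore good with conditional probability $1-O(m^{-3})$.

**(a)** For $t\ge1$, the iterate $\theta_t$ is a positive combination of the projected examples. On a good sample, Lemma 3 shows that it misclassifies every unseen $z_j$. For large $m$, its test error is thus at least
$$\frac{2N}3\cdot\frac1{4m}\ge\frac1{50\log m}.$$

**(b)** Let $v=\sum_{j\in[N]}z_j$. For a good batch containing $q\le N/3$ distinct points $z_j$, with $N\ge72$, Lemma 3 gives
$$v^\top\pi_B(z_i)=\frac{2q+5-N}{2q+9}\le-\frac13,\qquad v^\top\pi_B(y_i)\le-\frac{2(N-q)}{q+1}\le-\frac13.$$
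For any batch, these products are $O(N)$. Hence, for large $m$, every mean direction in (3) satisfies $v^\top a_i\le-1/4$. It follows that
$$v^\top\theta_t\le-\tau_t/4+U_t,$$
where $U_t$ is a martingale whose increments have conditional variance $O(h_t)$.

On the event that $\tau_t$ is bounded, $\sum_t\mathbb E_t\|\theta_{t+1}-\theta_t\|$ is finite, so $\theta_t$ converges almost surely. Then $h_t$ has a positive limit, a contradiction. Thus $\tau_t\to\infty$ almost surely.

By (4), the martingale $\sum_t(U_{t+1}-U_t)/(1+\tau_t)$ is bounded in $L^2$ and converges. Kronecker's lemma gives $U_t=o(\tau_t)$. Therefore $v^\top\theta_t\to-\infty$. The smallest margin tends to $-\infty$, and the mean loss tends to infinity. ∎

### A.6 Proposition 1

Let $F_t$ be the mean loss, and set
$$G_t=\frac1m\sum_ic(z_i^\top\theta_t),\qquad g_t=\frac1m\sum_ic(z_i^\top\theta_t)z_i,\qquad d_t=\pi(g_t).$$
By Lemma 1, $g_t^\top d_t=\|d_t\|^2$ and $\gamma G_t\le\|d_t\|\le G_t\le1$. Each margin increases by an amount in $[0,\eta G_t]$, so no loss increases.

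For $\Delta\ge0$, the bound $c(u+\Delta)\ge c(u)e^{-\Delta}$ gives
$$\ell(u)-\ell(u+\Delta)\ge c(u)(1-e^{-\Delta})\ge\frac{c(u)\Delta}{1+\Delta}.$$
Averaging over the examples,
$$F_t-F_{t+1}\ge\frac{\eta\|d_t\|^2}{1+\eta G_t}\ge\frac{\gamma G_t}{1+\eta G_t}\|\theta_{t+1}-\theta_t\|.$$

The first inequality shows that $\sum_tG_t^2<\infty$. Thus all margins tend to infinity, $\|\theta_t\|\to\infty$, and $G_t/F_t\to1$. The second then yields
$$\log F_t-\log F_{t+1}\ge(\gamma-o(1))\|\theta_{t+1}-\theta_t\|.$$
Summing gives $-\log F_t\ge(\gamma-o(1))\|\theta_t\|$. Since $\min_iz_i^\top\theta_t\ge-\log F_t-O(1)$, every limit point of $\bar\theta_t$ has margin $\gamma$. By uniqueness of $\theta^*$, we obtain $\bar\theta_t\to\theta^*$. ∎
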